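# Vanishing of the adjoint function in the maximum principle for a fractional order differential equation with state delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a terminal cost problem for a Caputo system of order $\alpha\in(0,1)$ on $[0,T]$ with one state delay $h<T$, along a process at whose endpoint the gradient of the cost is nonzero. We ask how large the zero set $Z$ of the adjoint function can be. On this set the maximum condition says nothing. The answer depends on the coefficients of the linearized system and on the arithmetic of $\alpha$. For entire coefficients, including constant ones, $Z$ is finite. For real-analytic coefficients $Z$ is finite if $\alpha$ is irrational, whereas for every rational $\alpha$ there is an analytic system, of dimension twice the denominator, for which $Z$ contains an interval. For bounded measurable coefficients, $Z$ contains no interval longer than $h$, and we bound the number of its points in $[T-h,T]$. The resulting estimate $|Z|\le T-h$ is sharp for every $\alpha$, already for scalar equations with a $C^\infty$ coefficient.

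**Keywords:** fractional delay equation; maximum principle; adjoint function; pointwise degeneracy; unique continuation

## 1. Introduction

A fractional control system with state delay remembers its past in two ways: through the kernel of the fractional derivative and through the delayed argument. Both kinds of memory enter the adjoint equation of the Pontryagin maximum principle. This paper studies how far one can cancel the other.

For an ordinary differential equation with a terminal cost, an adjoint function that is nonzero at the final time never vanishes. This matters because, at a zero of the adjoint, every control value maximizes the Hamiltonian. A delay destroys the property. Popov [10] found a first order delay system with constant coefficients for which an adjoint function vanishes on all of $[0,T-2h]$.

Maximum principles for Caputo systems with state delay are given in [6, 7, 12], and [7, 12] also study controls along which the principle degenerates. We use the adjoint integral equation of Gasimov and Mahmudov [7]. In their first example the adjoint contains the factor $(T-h-t)^{2\alpha-1}$, so the singularity of the kernel at $T$ has an echo at $T-h$. We ask whether such echoes can make the adjoint vanish, and on how large a set. We know of no earlier treatment of this question. Without delay, Cong and Tuan [4] showed that distinct trajectories of a fractional system can meet, and [5] classifies such intersections for linear systems with constant coefficients.

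Let $0<\alpha<1$ and $0<h<T$, and suppose that the cost is terminal with nonzero gradient. We prove the following about the zero set $Z$ of the adjoint.

| Coefficients of the linearized system | Zero set | Theorem |
|---|---|---|
| bounded measurable | finite in $[T-h,T]$; contains no interval longer than $h$ | 4.1 |
| entire | finite | 4.2 |
| real-analytic, $\alpha$ irrational | finite | 4.2 |
| real-analytic, $\alpha$ rational | can contain an interval, in a suitable dimension | 4.2 |
| $C^\infty$, even scalar | can have measure arbitrarily close to $T-h$ | 4.3 |

In particular, Popov's phenomenon does not occur for constant coefficients at any order $\alpha<1$. For analytic coefficients, intervals of degeneracy occur exactly at the rational orders.

Several tools are borrowed. Long intervals are excluded by the classical moment argument for Riesz potentials [11]. Section 3 adapts the familiar fractional power expansion for Abel equations [9]. Theorem 4.3 uses successive corrections on a shrinking set. This method was used by Bourgain and Wolff [2], and by Beliaev and Havin [1] and Izyurov [8], who constructed continuous and Hölder functions, respectively, that vanish with their Riesz potentials on sets of positive length. Our basic correction is a quantitative form of the approximation property in [3]. To obtain a solution of a delay equation we need more than simultaneous vanishing: on each delay interval, the fractional derivative must be smoothly divisible by the function on the preceding interval.

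## 2. Preliminaries

We use Euclidean norms for vectors and operator norms for matrices. The Lebesgue measure of a set $S$ is $|S|$.

**Definition 2.1.** For $\gamma>0$, let $k_\gamma(s)=s^{\gamma-1}/\Gamma(\gamma)$ if $s>0$, and $k_\gamma(s)=0$ if $s\le0$. For functions extended by zero to $s<0$, put
$$I^\gamma g=k_\gamma*g,\qquad D^\alpha g=(I^{1-\alpha}g)',\qquad {}^cD^\alpha y=D^\alpha(y-y(0)).$$

We need four classical facts.

**Lemma 2.1** (M. Riesz, Marcinkiewicz–Zygmund). *For $1<r<\infty$ and real $y\neq0$, convolution with $(s-\mathrm iy)^{-1}$ is bounded on $L^r(\mathbb R;\mathbb C^n)$ by a constant depending only on $r$.*

**Lemma 2.2** (Jackson, Bernstein). *If $F\in C^i[-1,1]$ and $d\ge i$, some polynomial of degree at most $d$ differs from $F$ by at most $C_id^{-i}\|F^{(i)}\|_\infty$. It can be taken even if $F$ is even. A polynomial of degree at most $d$ that is bounded by $1$ on $[0,1]$ has coefficients bounded by $6^d$.*

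**Lemma 2.3** (two constants theorem). *Let $v$ be holomorphic for $|z|<R$. Suppose that $|v|\le\mu e^N$ there, where $N\ge2$, and that $|v|\le\mu$ on $(-R,R)$. Then $|v(z)|\le e^2\mu$ for $|z|\le R/N$.*

**Lemma 2.4** (interpolation inequality). *On a compact interval $Q$, in the supremum norm and for $0<l<N$,*
$$\|v^{(l)}\|\le C_N\big(|Q|^{-l}\|v\|+\|v\|^{1-l/N}\|v^{(N)}\|^{l/N}\big).$$

## 3. Representation formula

Let $A$ and $B$ be bounded measurable $n\times n$ matrix functions on $[0,T]$ and $[h,T]$, respectively. Consider
$$p(s)=k_\alpha(s)q+I^\alpha g(s),\qquad g(s)=A(s)p(s)+B(s)p(s-h),\qquad 0<s\le T,\tag{3.1}$$
with $p(s)=0$ for $s\le0$.

**Lemma 3.1.** *Equation (3.1) has a unique integrable solution. It is given by*
$$p=\sum_{0\le j<T/h}p_j,\qquad p_j(s)=\sum_{i>j}k_{i\alpha}(s-jh)\,v_{ij}(s),\tag{3.2}$$
*where $v_{10}=q$ and $\sum_j\sup|v_{ij}|\le M^{i-1}|q|$, with $M=\sup|A|+\sup|B|$.*

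*If $A$ and $B$ are bounded and holomorphic in the complex $\rho$-neighborhoods of their intervals, then $v_{ij}$ is holomorphic in the $\rho$-neighborhood of $[jh,T]$. The same bound then holds with suprema over these neighborhoods.*

*Proof.* A change of variable gives
$$I^\beta\big[k_\gamma(\cdot-c)v\big](s)=k_{\gamma+\beta}(s-c)\int_0^1v\big(c+x(s-c)\big)\,d\pi(x),\tag{3.3}$$
where $\pi$ is the probability measure proportional to $x^{\gamma-1}(1-x)^{\beta-1}dx$. This average does not increase the supremum norm, and it preserves holomorphy in any convex domain containing $c$.

Let $\mathcal Lp=I^\alpha[Ap+Bp(\cdot-h)]$. On $L^1(0,T)$ we have $\|\mathcal L^i\|\le M^iT^{i\alpha}/\Gamma(i\alpha+1)$. Hence the unique solution is $\sum_{i\ge1}\mathcal L^{i-1}(k_\alpha q)$. By (3.3), $\mathcal L$ maps a term of (3.2) with index $(i,j)$ to terms with indices $(i+1,j)$ and $(i+1,j+1)$. The norm of the coefficient is multiplied by at most $\sup|A|$ and $\sup|B|$, respectively. Induction proves the assertions. ∎

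The series converges at every $s\in(0,T]$ and satisfies (3.1) there. We always use this representative. It need not be continuous at the points $jh$.

## 4. Statement of main result

Consider the problem
$$
{}^cD^\alpha y(t)=f(t,y(t),y(t-h),u(t)),\quad t\in[0,T],\qquad J(u)=\Phi(y(T))\to\min,\tag{4.1}
$$
with $u(t)\in U$ and prescribed bounded initial data on $[-h,0]$. Along a given process, let $a(t)$ and $b(t)$ be the derivatives of $f$ in the present and the delayed state, and let $q=-\nabla\Phi(y(T))$. We assume throughout:

- **(C1)** $0<\alpha<1$, $0<h<T$, and $a,b$ are bounded and measurable.
- **(C2)** $q\ne0$.

**Definition 4.1.** The adjoint function is defined, as in [7], by $\Psi(T)=q$ and
$$\Psi(t)=q+(T-t)^{1-\alpha}\int_t^T(T-\tau)^{\alpha-1}\big[k_\alpha(\tau-t)a(\tau)^\top+k_\alpha(\tau-t-h)b(\tau)^\top\big]\Psi(\tau)\,d\tau.\tag{4.2}$$
The *degeneracy set* is $Z=\{t\in[0,T]:\Psi(t)=0\}$.

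On $Z$ the Hamiltonian $\Psi^\top f$ vanishes for every control value. The substitution
$$p(s)=k_\alpha(s)\Psi(T-s),\qquad A(s)=a(T-s)^\top,\qquad B(s)=b(T+h-s)^\top\tag{4.3}$$
turns (4.2) into (3.1), so we study the zeros of $p$ in $(0,T]$. When convenient we take $h=1$, replacing $p(s)$, $A(s)$, $B(s)$ by $h^{1-\alpha}p(hs)$, $h^\alpha A(hs)$, $h^\alpha B(hs)$.

The first lemma shows that every triple $(a,b,q)$ occurs, and that $Z$ measures an actual loss of uniqueness.

**Lemma 4.1.** *For the problem*
$${}^cD^\alpha y=a(t)y(t)+b(t)y(t-h)+u(t),\qquad |u(t)|\le1,\qquad J(u)=-q^\top y(T),\tag{4.4}$$
*an admissible control is optimal if and only if $u=\Psi/|\Psi|$ almost everywhere outside $Z$.*

*Proof.* Let $x=I^\alpha\xi$ be the difference of the trajectories for the controls $u$ and $0$. Multiply (4.2) by $k_\alpha(T-t)\xi(t)^\top$ and integrate. Fubini's theorem gives
$$J(0)-J(u)=q^\top x(T)=\int_0^Tk_\alpha(T-t)\,\Psi^\top\big[\xi-ax-bx(\cdot-h)\big]dt=\int_0^Tk_\alpha(T-t)\,\Psi^\top u\,dt.$$
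It remains to maximize the integrand pointwise. ∎

The next lemma counts zeros while the delay is inactive.

**Lemma 4.2.** *Let $p=k_\alpha q+I^\alpha(Ap)$ on $(0,L]$, with $q\ne0$ and $M=\|A\|_\infty$. Then $p$ has at most $C_\alpha L^2M^{2/\alpha}$ zeros in $(0,L]$, where $C_\alpha$ depends only on $\alpha$.*

*Proof.* Let $s_1<\dots<s_N$ be zeros, with $N\ge1$. Then $M>0$. Put
$$g=Ap,\qquad w(s)=\prod_{l=1}^N(1-s/s_l),\qquad \rho=L/\sqrt N,\qquad r=\frac2{2-\alpha}.$$
Lemma 3.1 gives $p=O(k_\alpha)$. Thus $g$ is bounded near each $s_l$, and $p$ is $\alpha$-Hölder there. Since $r(1-\alpha)<1$, the norm $X=\|p/w\|_{L^r(0,L)}$ is finite.

For distinct $s,\sigma,s_1,\dots,s_N$, apply the residue theorem to $(z-\sigma)^{\alpha-1}/((z-s)w(z))$ in the half-plane $\operatorname{Re}z>\sigma$. This gives
$$\frac{k_\alpha(s-\sigma)}{w(s)}+\sum_l\frac{k_\alpha(s_l-\sigma)}{(s_l-s)w'(s_l)}=\frac1{2\pi\Gamma(\alpha)}\int_{\mathbb R}\frac{(\mathrm iy)^{\alpha-1}\,dy}{(s-\sigma-\mathrm iy)\,w(\sigma+\mathrm iy)}.$$
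Integrate in $\sigma$ against $q\delta_0+g\,d\sigma$. The sum disappears because $p(s_l)=0$. Hence, for almost every $s$,
$$\frac{p(s)}{w(s)}=\frac1{2\pi\Gamma(\alpha)}\int_{\mathbb R}(\mathrm iy)^{\alpha-1}\left[\frac{q}{(s-\mathrm iy)w(\mathrm iy)}+\int_0^L\frac{g(\sigma)\,d\sigma}{(s-\sigma-\mathrm iy)w(\sigma+\mathrm iy)}\right]dy.\tag{4.5}$$
For $\sigma\in[0,L]$ we have
$$|w(\sigma+\mathrm iy)|\ge|w(\sigma)|(1+y^2/L^2)^{N/2}\ge|w(\sigma)|(1+y^2/\rho^2)^{1/2}.$$
This justifies the exchange of integrals in (4.5), since $g/w\in L^1$ and $\int_0^L|s-\sigma-\mathrm iy|^{-1}ds\le C(1+\log_+(L/|y|))$.

The $L^r(\mathbb R)$ norm of $(s-\mathrm iy)^{-1}$ is $C|y|^{-\alpha/2}$. Minkowski's inequality and Lemma 2.1 therefore give
$$X\le C|q|\rho^{\alpha/2}+CM\rho^\alpha X,\tag{4.6}$$
with constants depending only on $\alpha$.

By (3.2), $|p|\ge|q|k_\alpha/2$ for $s\le\min(L,s_0)$, where $s_0=c_\alpha M^{-1/\alpha}$. Thus $s_0<s_1$. Since $|w|\le1$ on $(0,s_0)$, we obtain $X\ge c|q|M^{-1/2}$. If $CM\rho^\alpha\le1/2$, comparison with (4.6) gives $M\rho^\alpha\ge c'$. Otherwise such a bound is immediate. In either case $N\le C_\alpha L^2M^{2/\alpha}$. ∎

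We now prepare the construction for rational orders.

**Lemma 4.3.** *Let $\alpha=(m+1)/d$ with integers $m\ge0$ and $d\ge2$, and let $1\le i\le d$. There is a complex polynomial $\omega$, without zeros on $[0,\infty)$, such that the functions*
$$P(s)=s^{i\alpha-1}(1-s)^m\omega(s),\qquad F=D^\alpha P,\qquad G=D^\alpha\big(P\,\mathbf 1_{(1,\infty)}\big)$$
*satisfy*

*(a) $(1-s)^m\omega(s)=\omega(0)+O(s^{m+1})$ as $s\to0$;*

*(b) $F^{(l)}(1)=F^{(l)}(2)=G^{(l)}(2)=0$ for $0\le l<m$.*

*Proof.* We first show that, for any finite set $Y\subset[0,\infty)$, some real polynomial satisfies (a) and (b) and has no zero on $Y$.

Take $R>\max(Y\cup\{2\})$. Start with a smooth positive function $\omega$ on $[0,R]$ that equals $(1-s)^{-m}$ near $0$, and add a function $\zeta\in C_c^\infty\big((0,2)\setminus(Y\cup\{1\})\big)$. This changes neither (a) nor the values on $Y$. Up to nonzero constants, the $3m$ functionals in (b) act on $\zeta$ by integration against $\sigma^{i\alpha-1}(1-\sigma)^m$ times
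$$(1-\sigma)^{-1-\alpha-l}\mathbf 1_{(0,1)},\qquad(2-\sigma)^{-1-\alpha-l}\mathbf 1_{(0,2)},\qquad(2-\sigma)^{-1-\alpha-l}\mathbf 1_{(1,2)}.$$
These functions are linearly independent, so $\zeta$ can be chosen to achieve (b).

The Taylor coefficients in (a), the functionals in (b), and the values on $Y$ define a continuous linear map from $C^{m+1}[0,R]$ to a finite-dimensional space. Polynomials are dense, so their image is the whole range. We may therefore replace $\omega+\zeta$ by a polynomial with the same data.

Choose such a polynomial $\omega_1$ for $Y=\{0\}$. Then choose $\omega_2$ for the set $Y$ of nonnegative zeros of $\omega_1$. The polynomial $\omega_1+\mathrm i\omega_2$ has the required properties. ∎

The last two lemmas prepare the smooth construction.

**Lemma 4.4.** *Let $\chi\in C_c^\infty(1,\infty)$ be real and let $m\ge1$. For every sufficiently small $\delta>0$ there is a real $\phi\in C_c^\infty(0,\delta)$ such that*
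$$|I^\alpha\phi(x)-\chi(x)|\le\frac{\delta^m}{(1+x)^2}\quad(x\ge2\delta),\qquad\|\phi^{(l)}\|_\infty\le C_l\exp(\delta^{-3/4})\quad(l\ge0).$$
*The constants $C_l$ depend only on $l$ and $\alpha$.*

*Proof.* Write $\chi(x)=x^{\alpha-3}\psi(1/x)$ with $\psi\in C_c^\infty(0,1)$, and let $d=\lceil\delta^{-2/3}\rceil$. The even function $\xi\mapsto\psi(\xi^2/\delta)$ has $i$-th derivative $O(\delta^{-i/2})$. Lemma 2.2 with $i=6(m+4)$ gives a polynomial $V$ of degree at most $d$ such that
$$|V(\xi^2)-\psi(\xi^2/\delta)|\le C_{\chi,m}\,\delta^{m+4}\qquad(|\xi|\le1).$$
Hence $\mathcal K(x)=x^{\alpha-3}V(\delta/x)$ satisfies
$$|\mathcal K(x)-\chi(x)|\le C_{\chi,m}\,\delta^{m+1}(1+x)^{-2}\qquad(x\ge\delta).$$
For $x>0$ we can write $\mathcal K=\sum_{i=0}^dc_i\,k_\alpha^{(i+2)}$. The coefficient bound in Lemma 2.2 gives $|c_i|\le7^d$ for small $\delta$.

Fix a nonnegative $\theta\in C_c^\infty(0,1)$ with integral $1$ and $\|\theta^{(i)}\|_\infty\le C^{i+1}(i!)^2$. A rescaled and translated multiple of $e^{-1/x-1/(1-x)}\mathbf 1_{(0,1)}$ will do. Put
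$$\kappa=\exp(-\delta^{-1/30}),\qquad\theta_\kappa=\kappa^{-1}\theta(\cdot/\kappa),\qquad\phi=\sum_{i=0}^dc_i\,\theta_\kappa^{(i+2)}.$$
For small $\delta$ we have $\kappa<\delta^{m+1}$, and $I^\alpha\phi=\theta_\kappa*\mathcal K$ on $[2\delta,\infty)$. Also $|\theta_\kappa*\chi-\chi|\le C_\chi\kappa(1+x)^{-2}$. This proves the first estimate. The second follows from
$$\|\phi^{(l)}\|_\infty\le(d+1)\,7^d\,(C/\kappa)^{d+l+3}\big((d+l+2)!\big)^2\le\exp\big(C_l'\,\delta^{-7/10}\big).\qquad∎$$

We apply this lemma to interpolation kernels. Fix a nonnegative $\eta\in C_c^\infty(0,2)$ with $\sum_{i\in\mathbb Z}\eta(x-i)=1$. Let $e_1,\dots,e_m$ be the Lagrange basis polynomials for the nodes $-1,\dots,-m$, and set
$$\chi_m(x)=\sum_{l=1}^m(\eta e_l)(x-l)\in C_c^\infty(1,m+2).$$
Then $\sum_iv(i)\chi_m(x-i)=\sum_i\eta(x-i)\Pi_iv(x)$, where $\Pi_iv$ interpolates $v$ at $i-1,\dots,i-m$. For real $v$, the Lagrange remainder formula gives
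$$\Big|v(x)-\sum_iv(i)\chi_m(x-i)\Big|\le\frac{(m+2)^m}{m!}\sup_{[x-m-2,\,x]}|v^{(m)}|.\tag{4.7}$$

Let $\delta_\nu=\nu^{-6/5}$. Choose nondecreasing integers $m_\nu\to\infty$, with $m_\nu\le\log\nu$, growing so slowly that Lemma 4.4 applies to $(\chi_{m_\nu},m_\nu,\delta_\nu)$ for all large $\nu$. Call the resulting function $\phi_\nu$. Thus $\|\phi_\nu^{(l)}\|_\infty\le C_le^{\nu}$.

Fix an integer $K\ge1$ and $\varepsilon\in(0,1)$, and let $\nu_0$ be sufficiently large in terms of these choices. We define sets $E_\nu$ for $\nu\ge\nu_0$, each a finite union of disjoint closed intervals of equal length, starting from $E_{\nu_0}=[\varepsilon/2,1]$.

Divide every component $Q$ of $E_\nu$ into $\nu^6$ cells of equal length $\ell_\nu$, and put $\tau_\nu=\delta_\nu\ell_\nu$. Let $Q[i]$ be the closed interval obtained by removing $i\nu^4$ cells from each end of $Q$. Define $E_{\nu+1}$ as the union of the intervals
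$$[c+(2K+2)\tau_\nu,\;c+\ell_\nu]\qquad\text{over all }Q\text{ and all cells }[c,c+\ell_\nu]\subset Q[2K].$$
Then $|E_{\nu+1}|=(1-4K\nu^{-2})(1-(2K+2)\delta_\nu)|E_\nu|$. For large $\nu_0$, the set $E=\bigcap_\nu E_\nu$ therefore has measure greater than $1-\varepsilon$.

For $1\le j\le K$, define the *nodes* $X^j_\nu$ and the *slots* $R^j_\nu$ by
$$X^j_\nu=\{c+2j\tau_\nu:\ [c,c+\ell_\nu]\text{ is a cell in some }Q[2j-1]\},\qquad R^j_\nu=X^j_\nu+[0,\tau_\nu].$$
Note that $R^j_\nu\subset E_\nu\setminus E_{\nu+1}$.

Finally, let $\Lambda_{\nu_0}=1$ and $\Lambda_{\nu+1}=\nu^{-m_\nu/(2K)}\Lambda_\nu$. The definitions give
$$\ell_\nu\ge\nu^{-7\nu},\qquad\Lambda_\nu^{-K}\le e^{\nu\log^2\nu},\qquad\frac{\log(1/\Lambda_\nu)}{\nu\log\nu}\to\infty.\tag{4.8}$$
In particular, $\ell_\nu$, $\tau_\nu$, $e^\nu$ and $\Lambda_{\nu+1}/\Lambda_\nu$ are all of the form $\Lambda_\nu^{o(1)}$ as $\nu\to\infty$.

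**Lemma 4.5.** *Let $1\le j\le K$. Let $w$ be holomorphic for $\operatorname{Re}z>0$, real on $(0,\infty)$, and bounded by $W>0$. There are real functions $g_\nu\in C_c^\infty(\operatorname{int}R^j_\nu)$ such that:*

*(i) $\|g_\nu\|_{C^l}\le\Lambda_\nu^{j+o(1)}$ for each $l$, so that $g=\sum_\nu g_\nu$ is smooth;*

*(ii) $P=w+I^\alpha g$ vanishes on $E$;*

*(iii) if $j<K$, then $\frac12W\Lambda_{\nu+1}^j\le P\le\frac32W\Lambda_{\nu+1}^j$ on $R^{j+1}_\nu$.*

*Proof.* By homogeneity take $W=1$. Put $\lambda_\nu=\Lambda_\nu^j$. For large $\nu_0$,
$$120\,\nu^{-m_\nu}\lambda_\nu\le\lambda_{\nu+1}\le\lambda_\nu/2.\tag{4.9}$$
We construct the $g_\nu$ inductively so that $P_\nu=w+I^\alpha\sum_{\mu<\nu}g_\mu$ satisfies $|P_\nu|\le2\lambda_\nu$ on $E_\nu$. This holds for $\nu=\nu_0$.

Given $P_\nu$, write $m=m_\nu$, $\ell=\ell_\nu$ and $v=P_\nu-\lambda_{\nu+1}$, and define
$$g_\nu(x)=-\ell^{-\alpha}\sum_{c\in X^j_\nu}v(c)\,\phi_\nu\Big(\frac{x-c}\ell\Big).$$
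We have $|v|\le3\lambda_\nu$ on $E_\nu$, and the summands have disjoint supports. Hence
$$\|g_\nu^{(l)}\|_\infty\le3C_l\,\lambda_\nu\,\ell^{-l-\alpha}e^\nu,\tag{4.10}$$
which gives (i).

Call $x$ *regular* if $x\notin X^j_\nu+(0,2\tau_\nu)$. The nodes are $\ell$-separated, so Lemma 4.4 gives, at every regular point,
$$\Big|I^\alpha g_\nu(x)+\sum_cv(c)\chi_m\Big(\frac{x-c}\ell\Big)\Big|\le3\lambda_\nu\delta_\nu^m\sum_{i\ge1}i^{-2}\le6\nu^{-m}\lambda_\nu.\tag{4.11}$$
A point outside $E_\nu$ is at distance at least $\nu^4\ell$ from every node. It is therefore regular, and the sum over $c$ vanishes there. By (4.9),
$$|I^\alpha g_\nu|\le\lambda_{\nu+1}/4\qquad\text{outside }E_\nu.\tag{4.12}$$

Now let $Q$ be a component of $E_\nu$. The earlier corrections vanish on $Q$, and only their parts to the left of $Q$ contribute to $v$ on $Q$. Hence $v|_Q$ extends holomorphically to $\operatorname{Re}z>\min Q$. By (4.8) and (4.10), the extension satisfies
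$$|v|\le2+C\sum_{\mu<\nu}\mu^{7\mu}e^\mu\le3\lambda_\nu e^{\nu^2}$$
if $\nu_0$ is large. Apply Lemma 2.3 to the discs of radius $\nu^4\ell$ centered at points of $Q[1]$, and then use Cauchy's estimate. We obtain
$$|v^{(m)}|\le3e^2\lambda_\nu\,m!\,(\nu^2\ell)^{-m}\qquad\text{on }Q[1].$$

If $x\in Q[2j]$, then $[x-(m+2)\ell,x]\subset Q[2j-1]$, where the nodes form a full lattice of spacing $\ell$. By (4.7), the sum in (4.11) then differs from $v(x)$ by at most $3e^2\nu^{-m}\lambda_\nu$. Thus, at regular points of $Q[2j]$,
$$|P_{\nu+1}-\lambda_{\nu+1}|=|v+I^\alpha g_\nu|\le30\nu^{-m}\lambda_\nu\le\lambda_{\nu+1}/4.\tag{4.13}$$
These points include all of $E_{\nu+1}$. This closes the induction, and (ii) follows because $P_\nu\to P$ uniformly on $E_{\nu_0}$.

For $j<K$, they also include $R^{j+1}_\nu$. That set lies outside $E_\mu$ for every $\mu>\nu$. By (4.12), the later corrections change $P_{\nu+1}$ there by at most $\frac14\sum_{\mu>\nu}\lambda_{\mu+1}\le\lambda_{\nu+1}/4$. Together with (4.13), this proves (iii). ∎

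### The size of the degeneracy set

**Theorem 4.1.** *Assume (C1) and (C2).*

*(i) The set $Z\cap[T-h,T]$ has at most $C_\alpha h^2\|a\|_\infty^{2/\alpha}$ points. In particular, $|Z|\le T-h$. If $b=0$, then $Z$ has at most $C_\alpha T^2\|a\|_\infty^{2/\alpha}$ points.*

*(ii) No nonempty open interval $Q$ satisfies $Q\cup(Q+h)\subset Z$. In particular, $Z$ contains no interval longer than $h$.*

*Proof.* Part (i) is Lemma 4.2, since the delayed term in (3.1) vanishes on $(0,h]$.

Suppose that $Q$ is as in (ii). Then both $p$ and $g$ vanish on $T-Q=(c,c')$. For the measure $\mu=q\delta_0+g\mathbf 1_{(0,c)}d\sigma$, equation (3.1) gives
$$\int(s-\sigma)^{\alpha-1}d\mu(\sigma)=0$$
on $(c,c')$, and hence for all $s>c$ by analyticity. Expand at $s=\infty$. All the coefficients $\binom{\alpha-1}{l}$ are nonzero, so every moment of $\mu$ vanishes. Thus $\mu=0$, which contradicts $q\ne0$. ∎

**Theorem 4.2.** *Assume (C1) and (C2).*

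*(i) If $a,b$ are real-analytic on $[0,T]$ and $\alpha$ is irrational, then $Z$ is finite.*

*(ii) If $a,b$ extend to entire functions, then $Z$ is finite for every $\alpha\in(0,1)$.*

*(iii) If $\alpha$ is rational with denominator $d$, there are real-analytic $2d\times2d$ matrices $a,b$ on $[0,T]$ and a vector $q\neq0$ such that $Z\supset[T-2h,T-h)\cap[0,T]$.*

*Proof.* Suppose that $a,b$ are real-analytic. In the notation of (3.2), put $S_j=p_0+\dots+p_j$ and $S_{-1}=0$. By Lemma 3.1, $S_j$ is analytic on $(jh,T]$. It equals $p$ on $(jh,(j+1)h]\cap(0,T]$. For small $x>0$ there is an absolutely convergent expansion
$$S_j(jh+x)=\sum_{l\ge0}c_l\,x^l+\sum_{i>j,\ l\ge0}c_{il}\,x^{i\alpha-1+l},\tag{4.14}$$
in which the first sum is the Taylor series of $S_{j-1}$.

Only finitely many terms have exponent below any given bound. After collecting equal exponents, either every coefficient vanishes or the lowest nonzero term dominates as $x\to0$. Consequently, on $(jh,T]$ the function $S_j$ either vanishes identically or has finitely many zeros. For (i) and (ii) we must exclude the first alternative.

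(i) If $\alpha$ is irrational, no exponent in the second sum of (4.14) is an integer. Thus $S_j\equiv0$ forces all $c_l$ to vanish, and so $S_{j-1}\equiv0$. Descending in $j$, we reach $S_0\equiv0$. This is impossible, because $S_0(s)/k_\alpha(s)\to q$ as $s\to0$.

(ii) By (i), we may assume that $\alpha$ is rational with denominator $d$. Lemma 3.1 now applies for every $\rho$, so
$$p_l(lh+x^d)=x^{-d}\mathcal E_l(x)\qquad(x>0)$$
with $\mathcal E_l$ entire. Suppose that $S_j\equiv0$. We show by descending induction on $l=j,\dots,0$ that $p_l$ agrees on $(lh,T]$ with an entire function.

Once this is known for $p_{l+1},\dots,p_j$, analytic continuation of the identity $S_j=0$ shows that $p_l+S_{l-1}$ agrees on $(lh,T]$ with an entire function. Hence $p_l$ extends analytically across $lh$. The Laurent series $x^{-d}\mathcal E_l(x)$ then contains only nonnegative powers of $x^d$, so $p_l$ extends to an entire function. For $l=0$ this contradicts the unboundedness of $p_0$ at $0$.

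(iii) Take $h=1$ and write $\alpha=(m+1)/d$. For $1\le i\le d$, let $\omega_i,P_i,F_i,G_i$ be given by Lemma 4.3, and put $P_0=P_d$. Identify $\mathbb R^{2d}$ with $\mathbb C^d$, and define
$$(A(s)z)_i=\frac{F_i(s)}{P_{i-1}(s)}\,z_{i-1},\qquad(B(s)z)_i=\frac{F_i(s)}{P_d(s-1)}\,z_d-\frac{G_i(s)}{P_{d-1}(s-1)}\,z_{d-1},$$
where $z_0=z_d$. We check that all the singularities are removable.

Termwise differentiation shows that, for $i\ge2$, $F_i$ is $s^{(i-1)\alpha-1}$ times a polynomial. By (a) and $D^\alpha k_\alpha=0$, $F_1$ is $s^m=s^{d\alpha-1}$ times a polynomial. By (b), each of these polynomials is divisible by $(1-s)^m$. Hence $A$ is analytic on $[0,\infty)$.

By (3.3), $G_i$ is $(s-1)^{m-\alpha}$ times a function analytic on $[1,\infty)$. The denominators in $B$ are
$$P_d(s-1)=(s-1)^m(2-s)^m\omega_d(s-1),$$
$$P_{d-1}(s-1)=(s-1)^{m-\alpha}(2-s)^m\omega_{d-1}(s-1).$$
Condition (b) now shows that $B$ is analytic on $[1,\infty)$.

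Write $P,F,G$ for the vectors with these components, and let $q=(\Gamma(\alpha)\omega_1(0),0,\dots,0)\ne0$. Then
$$k_\alpha q+I^\alpha F=P,\qquad I^\alpha G=P\,\mathbf 1_{(1,\infty)}.$$
For $p=P\,\mathbf 1_{(0,1]}$, the function $Ap+Bp(\cdot-1)$ equals $F$ on $(0,1)$ and $F-G$ on $(1,2)$. Therefore $p$ solves (3.1) on $(0,2]$, and it vanishes on $(1,2]$. Uniqueness and (4.3) finish the proof. ∎

**Theorem 4.3.** *Let $0<\alpha<1$, $0<h<T$ and $\varepsilon_0>0$. There is a real function $b\in C^\infty[0,T]$ such that, for $n=1$, $a=0$ and every $q\ne0$,*
$$|Z|>T-h-\varepsilon_0.$$

*Proof.* Take $h=1$ and $q=1$. Choose $K\ge T-1$ and $\varepsilon<\min(1,\varepsilon_0/K)$, and form the set $E$ as above. For $j=1,\dots,K$ in turn, apply Lemma 4.5 to
$$w^j(x)=k_\alpha(j+x)+\sum_{1\le i<j}\int_0^1k_\alpha(x+j-i-\sigma)\,g^i(\sigma)\,d\sigma.$$
This function is bounded and holomorphic for $\operatorname{Re}x>0$. We obtain $g^j=\sum_\nu g^j_\nu$ and $P^j=w^j+I^\alpha g^j$. Put $P^0=k_\alpha$ and
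$$g=\sum_{j=1}^Kg^j(\cdot-j),\qquad p=k_\alpha+I^\alpha g.$$
Then $p(j+x)=P^j(x)$ for $0<x\le1$. Hence $p$ vanishes on $\bigcup_{j=1}^K(E+j)$, which covers $[1,T]$ apart from a set of measure less than $\varepsilon_0$.

It remains to write $g=Bp(\cdot-1)$ with $B$ smooth. Define
$$B^j=\sum_\nu\frac{g^j_\nu}{P^{j-1}},$$
extending each term by zero outside $R^j_\nu$. The function $B^1$ is smooth, because $P^0$ is smooth and positive on $(0,\infty)$.

Let $j\ge2$. By Lemma 4.5(iii), $P^{j-1}=\Lambda_\nu^{j-1+o(1)}$ uniformly on $R^j_\nu$. Each component of $R^j_\nu$ has length $\tau_\nu=\Lambda_\nu^{o(1)}$, and every derivative of $P^{j-1}$ is bounded on $[\varepsilon/2,1]$. Lemma 2.4, with $N$ arbitrarily large, gives for each $l$
$$|(P^{j-1})^{(l)}|\le\Lambda_\nu^{j-1+o(1)}\qquad\text{on }R^j_\nu.$$
The derivative $(1/P^{j-1})^{(l)}$ is $1/P^{j-1}$ times a polynomial in the ratios $(P^{j-1})^{(i)}/P^{j-1}$, $i\le l$. Its modulus on $R^j_\nu$ is therefore at most $\Lambda_\nu^{1-j+o(1)}$. By Lemma 4.5(i),
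$$\|g^j_\nu/P^{j-1}\|_{C^l}\le\Lambda_\nu^{1+o(1)},$$
and these bounds are summable. Hence $B^j\in C^\infty(\mathbb R)$.

The function $B=\sum_jB^j(\cdot-j)$ is smooth and satisfies $g=Bp(\cdot-1)$. Thus $p$ solves (3.1) with $A=0$, and we take $b(t)=B(T+1-t)$. ∎

By Lemma 4.1, problem (4.4) has a unique optimal control in cases (i) and (ii) of Theorem 4.2. For the equation of Theorem 4.3, an optimal control can be changed to any admissible values on a set of measure greater than $T-h-\varepsilon_0$ without changing $y(T)$.

**Example 4.1.** Let $\alpha=h=\frac12$ and $T=1$, and consider
$${}^cD^{1/2}y(t)=-\frac{\sqrt{2/\pi}}{3-2t}\,y\big(t-\tfrac12\big)+u(t),\qquad|u(t)|\le1,\qquad J(u)=y(1)\to\min.$$
Here $q=-1$, $A=0$ and $B(s)=-\sqrt{h/\pi}\,/s$. On $(0,h]$ we have $p(s)=-(\pi s)^{-1/2}$. For $h<s\le2h$,
$$p(s)=-\frac1{\sqrt{\pi s}}+\frac{\sqrt h}{\pi^{3/2}}\int_h^s\frac{d\sigma}{\sigma\sqrt{(s-\sigma)(\sigma-h)}}=0,$$
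because the integral equals $\pi/\sqrt{sh}$. Thus $\Psi=-1$ on $[\frac12,1]$ and $\Psi=0$ on $[0,\frac12)$. Every admissible control that equals $-1$ on $[\frac12,1]$ is optimal, and the length $h$ in Theorem 4.1(ii) is attained.

By Theorem 4.2, the optimal control becomes unique if the order $\frac12$ is replaced by any irrational order in $(0,1)$, or if the coefficient is replaced by any of its Taylor polynomials.

**Example 4.2.** Let $n=1$, $a=0$, $q=1$ and $T=2h$, with $b$ constant. Then
$$p(s)=k_\alpha(s)+b\,k_{2\alpha}(s-h).$$
A suitable $b<0$ places a zero at any prescribed point of $(h,2h]$. Hence "finite" cannot be replaced by "empty" in Theorem 4.2(i) and (ii).

## 5. Conclusion

For terminal cost problems of order $0<\alpha<1$ with one state delay and nonzero terminal gradient, fractional memory prevents the adjoint from vanishing on an interval longer than the delay. For analytic coefficients, vanishing on an interval is possible exactly when the order is rational, and for entire coefficients it is impossible. For smooth coefficients, the supremum of the measure of the degeneracy set is exactly $T-h$. We have not determined the least dimension in Theorem 4.2(iii), or whether the quadratic bound in Lemma 4.2 is optimal.
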